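# A Sequencing POMDP That Is Tractable in Any Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the partially observable Markov decision problem (POMDP) of Rusmevichientong and Van Roy, in which products are offered one at a time to a customer with a hidden profile. Their method assumes that beliefs form a $K$-dimensional family, and its cost is exponential in $K$. We show that every instance has a policy within a factor $1-\epsilon$ of optimal that changes product only $O(\kappa/\epsilon)$ times, where $\kappa$ is the largest ratio between two profiles' probabilities of leaving after the same offer. On inputs of size $N$, such a policy can be found in time $N^{O(\kappa/\epsilon)}$, for any dimension and any discount factor. Under the Gap Exponential Time Hypothesis, this exponent is optimal up to a constant factor. For fixed $K$ and arbitrary $\kappa$, the same method is a fully polynomial approximation scheme.

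## 1 Introduction

In targeted advertising, a seller presents products until the customer buys one or loses interest. Each rejection carries information about the customer's profile, so the choice of a sequence is a POMDP. Grid methods for general POMDPs, such as Lovejoy's [8], require a number of points exponential in the number of profiles.

Rusmevichientong and Van Roy [12] observed that a $K$-dimensional grid suffices when the logarithms of the rejection probabilities lie in a cone with $K$ generators. Their main result attains additive error $\epsilon$ with

$$\left(O\!\left(\frac{\zeta^*MR_{\max}}{\epsilon(1-\beta)^4}\,\ln\frac{R_{\max}}{\epsilon}\right)\right)^{K}\tag{1}$$

grid points. Here $\beta$ is the discount factor, $R_{\max}$ bounds the rewards, and $\zeta^*M$ measures how far one rejection can move the purchase probabilities.

Later guarantees also depend exponentially on a dimension. Hsu, Lee and Rong [6] plan in time polynomial in the covering number of the reachable beliefs, which here can be exponential in $K$. For a closely related recommendation model, Keinan and Ben-Porat [7] give algorithms exponential in the number of products or in the number of profiles. They also show that optimal policies on well-separated instances are eventually constant. We know of no earlier approximation scheme for the model of [12] that remains polynomial when the dimension, the number of products and the horizon $1/(1-\beta)$ all grow.

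We improve (1) in three ways, each with relative rather than additive error.

- **The exponent $K$ and the cone assumption can be removed.** Time $N^{O(\kappa/\epsilon)}$ suffices on every instance. Under the scaling conditions proposed in [12], $\kappa$ is a constant, so the running time is polynomial for each fixed $\epsilon$. We prove a matching conditional lower bound.
- **The grid can be made much smaller, with no condition on $\kappa$.** Under the cone assumption, the base in (1) can be replaced by
$$O\!\left(\frac{\mathcal L}{\epsilon}\min\left\{\frac{K\mathcal L}{\epsilon},\ \frac1{1-\beta}\right\}\right),$$
where $\mathcal L$ is logarithmic in the problem parameters.
- **The noisy-OR application of [12] can be solved in time linear in the number of demographic variables,** rather than exponential, provided that these variables are independent and not rare.

Several of our tools have precedents. Sparsification by sampling goes back to Maurey [11] and Althöfer [1], and geometric rounding of states is standard in approximation schemes [13]. The lower bound uses the grouping of clauses and variables found in [2, 3, 9], with a complementary-sets gadget in the spirit of Feige [5]. The main new steps are a way of sampling a *sequence* whose loss is free of the horizon and the dimension, and the bounds on the quantity that governs this loss.

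Section 2 sets up the model, and Section 3 reviews the existing methods. Section 4 introduces an effective dimension, which Section 5 turns into an algorithm. The lower bound occupies Section 6, and the advertising application Section 7.

## 2 Problem Formulation

A customer has a hidden profile $X$, drawn from a prior $\phi_0$ on a finite set $\mathcal S$. When offered a product $u$ from a finite set $\mathcal U$, a customer with profile $x$ buys with probability $p_u(x)=1-q_u(x)$. Responses are independent given the profile, and products may be repeated. A purchase pays $R_u\in[0,R_{\max}]$ and ends the process. We read the discount factor $\beta\in(0,1)$ as the probability that the customer stays after a rejection.

The expected reward from an offer and the probability of leaving after it are the following functions on $\mathcal S$:

$$r_u=R_up_u,\qquad d_u=1-\beta q_u .$$

A policy is a finite sequence $\pi=(\pi_1,\dots,\pi_T)$ of products. Writing $E$ for expectation under $\phi_0$, define

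$$b_t=\prod_{i<t}\beta q_{\pi_i},\qquad v_\pi=\sum_{t=1}^Tb_tr_{\pi_t},\qquad V(\pi)=E[v_\pi],\qquad J^*=\sup_\pi V(\pi).$$

Extending a policy never lowers its value, so $J^*$ is also the optimal value over infinite sequences. We assume $J^*>0$ and call $\pi$ *$(1-\epsilon)$-optimal* if $V(\pi)\ge(1-\epsilon)J^*$. Such a policy has additive error at most $\epsilon R_{\max}$.

Two facts will be used repeatedly. For a concatenation $\pi\pi'$ and any function $g$ on $\mathcal S$,

$$v_{\pi\pi'}=v_\pi+b_{T+1}v_{\pi'},\qquad |E[g\,v_{\pi'}]|\le\|g\|_\infty J^*.\tag{2}$$

Finally, $N$ denotes the bit length of an instance whose data $\phi_0,q,R,\beta$ are listed as rational numbers.

## 3 Limitations of Grids and Enumeration

By (2), stopping after $T$ offers loses at most $\beta^TJ^*$. Exhaustive search therefore examines about $|\mathcal U|^{\ln(1/\epsilon)/(1-\beta)}$ sequences. This is prohibitive when customers are patient and single offers rarely succeed.

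The grid method of [12] keeps the horizon out of the exponent by means of the following condition. That paper also assumes that the vectors $\ln f_l$ are linearly independent, which we will not need.

**Assumption 1** *There are functions $f_1,\dots,f_K:\mathcal S\to(0,1]$ and vectors $\zeta_u\in\Re_+^K$ such that $q_u=\prod_lf_l^{\zeta_{u,l}}$ for all $u\in\mathcal U$.*

We use this assumption only where we say so. When it holds, let

$$w_l(x)=\ln\frac{\max_zf_l(z)}{f_l(x)},\qquad C=\max_{l,x}w_l(x),\qquad \zeta^*=\max_{u,l}\zeta_{u,l},\qquad G=K\zeta^*C .$$

We may suppose $C>0$, since otherwise all profiles behave alike. With $e_\gamma(x)=\exp(-\gamma\cdot w(x))$, we have

$$\beta q_u=\sigma_ue_{\zeta_u},\qquad\text{where }\ \sigma_u=\beta\prod_l\big(\max_zf_l(z)\big)^{\zeta_{u,l}}\le\beta.\tag{3}$$

In this notation, the constant in (1) is $\zeta^*M=G\max_u(\max_xq_u(x)-\min_xq_u(x))$. To argue that it stays bounded in large problems, [12] proposes the conditions

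$$0<\underline f\le f_l(x)\le\bar f<1\qquad\text{for all }l,x.\tag{4}$$

Even under (4), the bound (1) is exponential in $K$.

## 4 A Wider Tractable Class

We will measure an instance by the distance its beliefs can travel, with each step weighted by the reward at stake. For a policy $\pi$, let

$$a_t=\sqrt{E[b_t\,r_{\pi_t}d_{\pi_t}]},\qquad A(\pi)=\sum_{t=1}^Ta_t.$$

The *effective dimension* and the *spread* of an instance are

$$D=\sup_\pi\frac{A(\pi)^2}{J^*},\qquad \kappa=\max_{u}\frac{\max_xd_u(x)}{\min_xd_u(x)} .$$

Since $d_u=1-\beta+\beta p_u$, the spread never exceeds $1/(1-\beta)$. It also never exceeds the largest ratio between two profiles' probabilities of buying the same product.

Under (4), the values $-\ln q_u(x)$ for a given $u$ lie within a factor $\ln\underline f/\ln\bar f$ of one another. The map $\lambda\mapsto1-e^{-\lambda}$ is increasing and concave, and it vanishes at zero. Hence

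$$\kappa\le\ln\underline f\,/\ln\bar f,\tag{5}$$

whatever the values of $K$, $\beta$ and $\zeta_u$.

**Lemma 1**
*(a) Every instance satisfies $D\le4\min\{\kappa,|\mathcal S|\}$.*
*(b) Under Assumption 1, $D\le4+4K\ln\big(1+\frac{2G}{1-\beta}\big)$.*

The proof rests on two auxiliary results. The first says that little reward can come from customers who have almost certainly left.

**Lemma 2** *For every policy $\pi$, $\ \sum_tE[\sqrt{b_t}\,r_{\pi_t}]\le2J^*$.*

*Proof:* Delete each offer of $\pi$ independently with probability $1/2$, and close up the gaps. The expected value of the resulting policy is

$$\frac12\sum_tE\Big[r_{\pi_t}\prod_{i<t}\frac{1+\beta q_{\pi_i}}2\Big].$$

This is at most $J^*$. The claim follows from $(1+z)/2\ge\sqrt z$. ∎

The second is a Lipschitz condition with constant one in the coordinates $y_l(\gamma)=\ln(1+KC\gamma_l)$.

**Lemma 3** *Under Assumption 1, for all $\theta\in(0,1]$ and $\gamma,\gamma'\in\Re_+^K$,*
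$$\|e_\gamma^{\,\theta}-e_{\gamma'}^{\,\theta}\|_\infty\le\|y(\gamma)-y(\gamma')\|_\infty .$$

*Proof:* Fix $x$, put $\Lambda=\gamma\cdot w(x)$, and regard $e^{-\theta\Lambda}$ as a function of $y\in\Re_+^K$. Since $\partial\gamma_l/\partial y_l=\gamma_l+1/(KC)$, its gradient has $\ell_1$ norm

$$\theta e^{-\theta\Lambda}\Big(\Lambda+\sum_l\frac{w_l(x)}{KC}\Big)\le(1+\theta\Lambda)e^{-\theta\Lambda}\le1 .$$

The mean value theorem gives the result. ∎

We can now prove Lemma 1.

*Proof:* Fix $\pi$, and let $\ell=\sum_t\|\sqrt{b_t}\,d_{\pi_t}\|_\infty$. We have $a_t^2\le E[\sqrt{b_t}\,r_{\pi_t}]\,\|\sqrt{b_t}\,d_{\pi_t}\|_\infty$. The Cauchy–Schwarz inequality and Lemma 2 give $A(\pi)^2\le2J^*\ell$, so it remains to bound $\ell$. From $1-z\le2(1-\sqrt z)$ on $[0,1]$, we obtain

$$\sqrt{b_t}\,d_{\pi_t}\le2\big(\sqrt{b_t}-\sqrt{b_{t+1}}\big).\tag{6}$$

(a) Bound the maximum over profiles by the sum. Then (6) telescopes, and $\ell\le2|\mathcal S|$.

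Next, let $\underline d_t=\min_xd_{\pi_t}(x)$ and $P_t=\prod_{i<t}(1-\underline d_i)$. Since $b_t\le P_t$ and $d_{\pi_t}\le\kappa\underline d_t$,

$$\ell\le\kappa\sum_t\sqrt{P_t}\,\underline d_t\le2\kappa\sum_t\big(\sqrt{P_t}-\sqrt{P_{t+1}}\big)\le2\kappa .$$

(b) By (3), $b_t=\lambda_te_{\gamma_t}$, where $\gamma_t=\sum_{i<t}\zeta_{\pi_i}$ and the scalars $\lambda_t\le\beta^{t-1}$ are nonincreasing. Lemma 3 with $\theta=1/2$ gives

$$\big\|\sqrt{b_t}-\sqrt{b_{t+1}}\big\|_\infty\le\sqrt{\lambda_t}-\sqrt{\lambda_{t+1}}+\beta^{(t-1)/2}\sum_l\big(y_l(\gamma_{t+1})-y_l(\gamma_t)\big).$$

Set $\gamma_t=\gamma_{T+1}$ for $t>T$. Let $W$ be a geometric random variable with $\Pr\{W\ge t\}=\beta^{(t-1)/2}$ for $t\ge1$. Its mean is at most $2/(1-\beta)$.

For each $l$, the sum $\sum_t\beta^{(t-1)/2}(y_l(\gamma_{t+1})-y_l(\gamma_t))$ is the mean of $y_l(\gamma_{W+1})$, and $y_l(\gamma_{W+1})\le\ln(1+GW)$. Jensen's inequality and (6) now yield $\ell\le2+2K\ln(1+2G/(1-\beta))$. ∎

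## 5 An Approximation Scheme and Its Analysis

The argument has three steps. Section 5.1 reduces the problem to one with $O(D/\epsilon)$ decisions. Section 5.2 solves the reduced problem by dynamic programming on a logarithmic grid, and Section 5.3 counts the work. The proof of the reduction is deferred to Section 5.4.

### 5.1 Policies with Few Runs

A *run* $(u,j)$ consists of $j$ consecutive offers of the product $u$.

**Theorem 1** *For every instance, every policy $\pi$ and every integer $m\ge1$, there is a policy $\pi'$ made of at most $m$ runs, with lengths in $\{1,2,4,\dots\}$, such that*
$$V(\pi')\ge V(\pi)-\frac{2A(\pi)^2}{m}.$$

Let $n$ be a power of two, and call a run *admissible* if its length lies in $\{1,2,4,\dots,n\}$. There are $B=|\mathcal U|(1+\log_2n)$ admissible runs. Let $\mathcal P$ be the set of all $B^m$ sequences of $m$ admissible runs.

**Corollary 1**
$$\max_{\pi\in\mathcal P}V(\pi)\ge\Big(1-\min\Big\{\frac{2D}m+\beta^n,\ \beta^m\Big\}\Big)J^*.$$

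*Proof:* Apply Theorem 1 to any policy $\pi$. If $\pi'$ has a run longer than $n$, cut the first such run to length $n$ and drop everything after it. By (2), this costs at most $\beta^nJ^*$. Append arbitrary admissible runs until there are $m$, and take the supremum over $\pi$. This gives the first bound.

For the second, keep only the first $m$ offers of $\pi$, viewed as runs of length one. ∎

### 5.2 Approximate Value Function

Suppose that Assumption 1 holds, and fix a spacing $h>0$. Our grid consists of the points $\gamma\in\Re_+^K$ for which every $y_l(\gamma)$ is an integer multiple of $h$. Let $\lceil\gamma\rceil$ be the least grid point that is coordinatewise at least $\gamma$. Starting from $\tilde J_0=0$, define

$$\tilde J_i(\gamma)=\max_{(u,j)\text{ admissible}}\Big\{E[e_\gamma v_{(u,j)}]+\sigma_u^{\,j}\,\tilde J_{i-1}\big(\lceil\gamma+j\zeta_u\rceil\big)\Big\},\qquad 1\le i\le m.\tag{7}$$

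We compute $\tilde J_m(0)$, storing only the grid points that the recursion reaches. Following the maximizers from $\gamma=0$ produces a policy $\hat\pi\in\mathcal P$.

**Theorem 2**
$$\frac{J^*-V(\hat\pi)}{J^*}\le\min\Big\{\frac{2D}m+\beta^n,\ \beta^m\Big\}+h\min\Big\{m,\frac1{1-\beta}\Big\}.$$

*Proof:* Let $\pi\in\mathcal P$ have runs $(u_1,j_1),\dots,(u_m,j_m)$. Starting from $\gamma_0=0$ and $\lambda_0=1$, set

$$\gamma_i^-=\gamma_{i-1}+j_i\zeta_{u_i},\qquad\gamma_i=\lceil\gamma_i^-\rceil,\qquad\lambda_i=\lambda_{i-1}\sigma_{u_i}^{\,j_i}\le\beta^i .$$

Unrolling (7) shows that $\hat\pi$ maximizes over $\mathcal P$ the quantity

$$\tilde V(\pi)=\sum_{i=1}^m\lambda_{i-1}E[e_{\gamma_{i-1}}v_{(u_i,j_i)}].$$

Let $v^{(i)}$ be the function $v$ of the policy formed by the last $m-i$ runs of $\pi$. By (2) and (3),

$$\lambda_{i-1}E[e_{\gamma_{i-1}}v^{(i-1)}]=\lambda_{i-1}E[e_{\gamma_{i-1}}v_{(u_i,j_i)}]+\lambda_iE[e_{\gamma_i^-}v^{(i)}].$$

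Summing over $i$, with $v^{(0)}=v_\pi$ and $v^{(m)}=0$, gives

$$V(\pi)-\tilde V(\pi)=\sum_{i=1}^m\lambda_iE\big[(e_{\gamma_i^-}-e_{\gamma_i})\,v^{(i)}\big].$$

By Lemma 3 and (2), the $i$th term lies in $[0,\beta^ihJ^*]$. Therefore, for every $\pi\in\mathcal P$,

$$V(\hat\pi)\ge\tilde V(\hat\pi)\ge\tilde V(\pi)\ge V(\pi)-h\min\{m,1/(1-\beta)\}J^*.$$

Corollary 1 completes the proof. ∎

### 5.3 Computational Requirements

The next corollary is our replacement for (1). Under Assumption 1, let

$$\mathcal L=\ln\frac{2K(1+G)}{\epsilon(1-\beta)} .$$

**Corollary 2** *Let $\epsilon\in(0,1)$, and let $\bar D\ge D$ be a known bound, such as $4\kappa$. Put $m=\lceil6\bar D/\epsilon\rceil$, and let $n$ be the least power of two with $n\ge\ln(3/\epsilon)/(1-\beta)$.*

*(a) On every instance, a $(1-\epsilon)$-optimal policy can be found in $O(m|\mathcal S|B^m)$ arithmetic operations. In particular, for fixed $\epsilon$ and a fixed bound $\kappa$ on the spread, time $N^{O(\kappa/\epsilon)}$ suffices.*

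*(b) Under Assumption 1, the recursion (7) with $h=\epsilon/(3m)$ yields a $(1-\epsilon)$-optimal policy. The number of grid points it visits is at most*
$$\min\Big\{(B+1)^m,\ \Big(m+\frac{3m}\epsilon\ln(1+mnG)\Big)^K\Big\}.$$

*(c) Under Assumption 1, another choice of $m,n,h$ yields a $(1-\epsilon)$-optimal policy with*
$$\left(O\!\left(\frac{\mathcal L}{\epsilon}\min\left\{\frac{K\mathcal L}{\epsilon},\ \frac1{1-\beta}\right\}\right)\right)^K$$
*grid points, where the implied constant is absolute.*

*Proof:* (a) By Corollary 1, the best member of $\mathcal P$ is $(1-2\epsilon/3)$-optimal. The functions $(\beta q_u)^j$ and $v_{(u,j)}$ are obtained by doubling, since $v_{(u,2j)}=(1+(\beta q_u)^j)v_{(u,j)}$. Each member of $\mathcal P$ can then be evaluated through (2) in $O(m|\mathcal S|)$ operations.

These operations are sums and products of nonnegative numbers. Floating-point arithmetic with $O(\log(mn|\mathcal S|/\epsilon))$ significant bits therefore gives every value to relative error $\epsilon/6$, which is enough. Finally, $\log_2n=O(N)$ for fixed $\epsilon$, so $B$ is polynomial in $N$.

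(b) The error bound follows from Theorem 2. The recursion visits only points reached from $0$ by fewer than $m$ runs, and there are at most $(B+1)^m$ of these.

One run adds at most $nG$ to $1+KC\gamma_l$, and rounding multiplies this quantity by at most $e^h$. After $i$ runs, we thus have $y_l\le ih+\ln(1+inG)$. For any $m,n,h$, each coordinate consequently takes at most

$$m+h^{-1}\ln(1+mnG)\tag{8}$$

values.

(c) If $\bar D$ is taken from Lemma 1(b), then $m=O(K\mathcal L/\epsilon)$ and $\ln(1+mnG)=O(\mathcal L)$. Part (b) then gives the first term of the minimum.

For the second term, take $n=1$, $m=\lceil\ln(2/\epsilon)/(1-\beta)\rceil$ and $h=\epsilon(1-\beta)/2$, and apply Theorem 2 and (8). ∎

Each grid point costs $O(mBK|\mathcal S|)$ operations, counting $\exp$ and $\ln$ as single operations. For fixed $K$, part (c) is therefore polynomial in $1/\epsilon$, $\ln(1+G)$ and $\ln\frac1{1-\beta}$. To reach the same relative error, (1) pays the $K$th power of $\zeta^*M(1-\beta)^{-4}R_{\max}/J^*$.

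When the instance is fixed and only $\epsilon$ varies, the gain is modest. The second choice in (c) replaces $\epsilon^{-1}\ln(1/\epsilon)$ by $\epsilon^{-1}\ln\ln(1/\epsilon)$ in the base.

The largest gain appears as $K$ grows. Under (4), inequality (5) allows a value of $m$ that depends only on $\epsilon$, $\underline f$ and $\bar f$. The number of visited points is then at most

$$\Big(|\mathcal U|\log\frac{4}{\epsilon(1-\beta)}\Big)^{O(1/\epsilon)},$$

which involves none of $K$, $M$, $\zeta^*$ or $R_{\max}$.

### 5.4 Proof of Theorem 1

*Proof:* Write $A=A(\pi)$, and abbreviate $r_{\pi_t},d_{\pi_t}$ to $r_t,d_t$. Since $d_t>0$, an offer with $a_t=0$ contributes nothing to $V(\pi)$. We may therefore assume $A>0$. Let $\theta=2A/m$.

*Blocks.* Divide $1,\dots,T$ into consecutive blocks. A block begins with the first unassigned index, and it absorbs further indices as long as its total weight $\sum a_t$ remains at most $\theta$. Each block thus has weight at most $\theta$ or is a singleton.

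Any two adjacent blocks have combined weight above $\theta$. If there were more than $m$ blocks, they would contain at least $m/2$ disjoint adjacent pairs, and their weight would exceed $A$. So there are at most $m$ blocks.

*Sampling.* For each $t$ with $a_t>0$, let $j_t$ be the least element of $\{1,2,4,\dots\}$ with $j_t\ge\theta/a_t$. Then

$$j_t-1\le2\theta/a_t.\tag{9}$$

Sums below range only over indices with $a_t>0$. In every block $I$ we have $\sum_{t\in I}1/j_t\le1$. This is clear for a singleton, and otherwise it follows from $1/j_t\le a_t/\theta$.

Independently for each block $I$, choose an index $t\in I$ with probability $1/j_t$, and replace the whole block by the run $(\pi_t,j_t)$. With the remaining probability, delete the block. Let $\pi'$ be the resulting random policy. It has at most $m$ runs.

*Survival.* Fix a profile $x$, and suppress it from the notation. Averaged over the sampling, the probability that the customer remains through the replacement of $I$ is

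$$\sum_{t\in I}\frac1{j_t}(1-d_t)^{j_t}+\Big(1-\sum_{t\in I}\frac1{j_t}\Big)\ \ge\ \prod_{t\in I}(1-d_t),$$

by the weighted inequality of arithmetic and geometric means. The blocks are sampled independently. Hence the average probability of reaching the replacement of $I$ is at least $b_{\min I}$, and thus at least $b_t$ for every $t\in I$. This probability is determined by the earlier blocks, so it is independent of the choice made in $I$.

*Reward.* Given that it is reached, the replacement of $I$ earns on average $\sum_{t\in I}r_tg_t$, where

$$g_t=\frac1{j_t}\sum_{i=0}^{j_t-1}(1-d_t)^i\ \ge\ \max\Big\{0,\ 1-\frac{j_t-1}2\,d_t\Big\}.$$

The mean of $v_{\pi'}(x)$ is therefore at least $\sum_tb_tr_tg_t$. Averaging over $x$ and using (9), we find that the mean of $V(\pi')$ is at least

$$V(\pi)-\sum_t\frac{j_t-1}2\,a_t^2\ \ge\ V(\pi)-\theta A\ =\ V(\pi)-\frac{2A^2}m .$$

Some realization of $\pi'$ does at least this well. ∎

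## 6 A Matching Lower Bound

We now show that the exponent in Corollary 2(a) has the right order in $\kappa$ and $\epsilon$ jointly. We assume the Gap Exponential Time Hypothesis [4, 10] in its standard bounded-occurrence form (see [9]).

**Gap-ETH** *There are constants $c_0>0$, $\delta_0\in(0,1)$ and an integer $b_0\ge3$ with the following property. Consider 3-CNF formulas with $s$ clauses, in which each variable occurs in at least one and at most $b_0$ clauses. No algorithm running in time $O(2^{c_0s})$ distinguishes satisfiable formulas from those in which every assignment falsifies at least $\delta_0s$ clauses.*

**Theorem 3** *Under Gap-ETH, there are constants $c_1,\epsilon_0>0$ such that the following holds for every rational $\kappa_0\ge2$ and every $\epsilon\in(0,\epsilon_0]$. No algorithm running in time $O(N^{c_1\kappa_0/\epsilon})$ outputs a list of runs of value at least $J^*-\epsilon$ on all instances with unit rewards and spread at most $\kappa_0$.*

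With unit rewards $J^*\le1$, so the theorem also rules out finding $(1-\epsilon)$-optimal policies in this time.

*Proof:* Let $\delta=\delta_0/(7b_0)$, and fix an integer $\tau\ge4$ with $\frac\delta8(e^{\tau\delta/2}-1)\ge5$. Let $k$ be the largest even integer not exceeding $4^{-\tau}\kappa_0/(4\epsilon)$. If $\epsilon_0$ is small enough, then $k\ge4^{-\tau}\kappa_0/(8\epsilon)\ge2\tau\kappa_0$. Set

$$\beta=1-\frac\tau k,\qquad p=\frac{\kappa_0}k,\qquad\rho=\frac1{4\kappa_0},\qquad\omega=\beta^k,\qquad\xi=\omega k\rho p^2 .$$

Then $4^{-\tau}\le\omega\le e^{-\tau}$, and $\xi=\omega\kappa_0/(4k)\ge\epsilon$.

*Groups and labels.* Take a formula with $s\ge k$ clauses. Split the clauses evenly into $k/2$ groups, and split the at most $3s$ variables evenly into another $k/2$ groups. For each occurrence of a variable in a clause, join their two groups by an edge.

This bipartite multigraph has degrees at most $\Delta=b_0\lceil6s/k\rceil\le7b_0s/k$. Add dummy edges between the two sides to make it $\Delta$-regular. By König's theorem, its edges split into perfect matchings $\mu_1,\dots,\mu_\Delta$.

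A *label* of a group gives a bit to each incident edge, as follows.

- For a variable group, choose truth values for its variables. Each real edge receives the value of its variable, and dummy edges receive $0$.
- For a clause group, choose a satisfying assignment for each clause separately. Each real edge receives the complement of the value chosen for that occurrence, and dummy edges receive $1$.

An edge is *violated* if its two ends give it the same bit. A satisfiable formula has a labeling with no violated edge. In the other case, every labeling violates at least $\delta_0s\ge\delta k\Delta$ edges, because each clause falsified by the variable groups' assignment has a violated edge.

*The instance.* The products are the pairs (group, label), each with reward $1$. A profile consists of a uniformly random index $c\in\{1,\dots,\Delta\}$ and a random set of *tastes*. Given $c$, there are $2k$ possible tastes: one for each group, and two, $(e,0)$ and $(e,1)$, for each edge $e\in\mu_c$. Each is present independently with probability $\rho$.

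A product *matches* exactly two tastes. One is that of its group. The other is $(e,z)$, where $e$ is the edge of $\mu_c$ at its group and $z$ is the bit that its label gives to $e$. Let $q_u(x)=(1-p)^i$, where $i\le2$ counts the matched tastes present in $x$. The spread is at most $1+2p/(1-\beta)=1+2\kappa_0/\tau\le\kappa_0$.

*The value of a policy.* We work with infinite policies, extending finite ones arbitrarily. Let $\psi(\nu)=1-\rho+\rho(1-p)^\nu$. Then

$$Z_t:=E\Big[\prod_{i\le t}q_{\pi_i}\Big]=\frac1\Delta\sum_c\ \prod_{\text{tastes}}\psi(\nu),$$

where $\nu$ counts the offers among the first $t$ that match the taste. For each $c$, these counts sum to $2t$. Put $F_t=\psi(1)^{2t}$. Summation by parts gives $V(\pi)=1-(1-\beta)\sum_{t\ge1}\beta^{t-1}Z_t$. Thus $V(\pi)$ equals a constant minus

$$L(\pi)=(1-\beta)\sum_{t\ge1}\beta^{t-1}(Z_t-F_t).$$

For integers $\nu\ge0$, we have

$$\psi(1)^\nu\Big(1+\frac{\rho p^2}2\Big)^{(\nu-1)_+}\le\psi(\nu)\le\psi(1)^\nu+\rho p^2\binom\nu2.\tag{10}$$

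The left inequality holds because $\psi$ is log-convex, $\psi(0)=1$, and $\psi(2)-\psi(1)^2=\rho(1-\rho)p^2\ge\rho p^2/2$. The right one follows from $(1-p)^\nu\le1-\nu p+\binom\nu2p^2$ and $\psi(1)^\nu\ge1-\nu\rho p$. In particular, $Z_t\ge F_t$ for all $t$.

*Satisfiable formulas.* Cycle through the $k$ products of a labeling with no violated edge. Each cycle matches every taste exactly once, so $\nu\le j+1$ when $jk<t\le(j+1)k$. All factors in $Z_t$ and $F_t$ lie in $[0,1]$. Hence (10) gives $Z_t-F_t\le k\rho p^2j(j+1)$ for these $t$, and

$$L(\pi)\le k\rho p^2\sum_{j\ge1}j(j+1)\omega^j=\frac{2\xi}{(1-\omega)^3}\le3\xi .$$

*Formulas far from satisfiable.* Fix any policy and any $t$ with $(1-\delta/2)k\le t\le k$. Suppose that the first $t$ offers come from $g$ distinct groups. For every $c$, the group tastes contribute $t-g$ to $\sum(\nu-1)_+$.

Give each of these $g$ groups the first label offered from it, and label the other groups arbitrarily. At least $\delta k\Delta-(k-g)\Delta$ violated edges have both ends among the $g$ groups. Each such edge produces a taste with $\nu\ge2$ for the matching that contains it. The average of $\sum(\nu-1)_+$ over $c$ is therefore at least

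$$(t-g)+\delta k-(k-g)\ge\delta k/2.$$

Since $F_t\ge1-2k\rho p=1/2$, inequality (10) and Bernoulli's inequality give $Z_t-F_t\ge\delta k\rho p^2/8$. The weights $(1-\beta)\beta^{t-1}$ of these values of $t$ sum to at least $\omega^{1-\delta/2}-\omega\ge\omega(e^{\tau\delta/2}-1)$. By the choice of $\tau$, every policy has $L(\pi)\ge5\xi$.

*Running time.* A policy of value at least $J^*-\epsilon$ has $L\le4\xi$ in the first case and $L\ge5\xi$ in the second. A number of initial offers depending only on $\kappa_0$ and $\epsilon$ determines $L$ to within $\xi/4$. Such a policy therefore distinguishes the two cases.

We have $|\mathcal U|\le k2^\Delta$ and $|\mathcal S|=\Delta4^k$, so $N\le4^\Delta\le2^{14b_0s/k}$ for large $s$. Building the instance and estimating $L$ take time $2^{O(s/k)}$. The supposed algorithm takes time $O(2^{112\cdot4^\tau b_0c_1s})$. For small enough $c_1$ and $\epsilon_0$, the total is $O(2^{c_0s})$, which contradicts Gap-ETH. ∎

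## 7 The Advertising Application

The application in [12] has $K$ binary demographic variables and noisy-OR responses. After the baseline probabilities are absorbed into $\zeta_u\in\Re_+^K$, the model reads

$$\mathcal S=\{0,1\}^K,\qquad q_u(x)=e^{-\zeta_u\cdot x}.$$

The profile $x=0$ never buys, so (4) fails and the spread may be large. The effective dimension can nevertheless be bounded.

**Theorem 4** *If $X_1,\dots,X_K$ are independent and $0<\eta\le\Pr\{X_l=1\}<1$ for every $l$, then $D\le36/\eta^2$.*

*Proof:* We have $r_u(x)/d_u(x)=R_uF(\zeta_u\cdot x)$, where $F(\lambda)=(1-e^{-\lambda})/(1-\beta e^{-\lambda})$ is increasing and concave with $F(0)=0$. Concavity and $E[\zeta_u\cdot X]\ge\eta\|\zeta_u\|_1$ give $E[F(\zeta_u\cdot X)]\ge\eta F(\|\zeta_u\|_1)$. Offering $u$ forever earns $E[r_u/d_u]\le J^*$. Hence $r_u\le(J^*/\eta)\,d_u$ everywhere.

Let $\|\cdot\|_2$ be the norm of $L^2(\phi_0)$. By (6),

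$$A(\pi)\le\sqrt{J^*/\eta}\ \sum_t2\big\|\sqrt{b_t}-\sqrt{b_{t+1}}\big\|_2 .\tag{11}$$

Extend $b_t(x)=\beta^{t-1}e^{-\gamma(t)\cdot x}$ to real $t\in[1,T+1]$ by interpolating $\gamma(t)=\sum_{i<t}\zeta_{\pi_i}$ linearly. Let

$$g_t(x)=\ln(1/\beta)+\gamma'(t)\cdot x,\qquad Q(t)=E[b_t].$$

The sum in (11) is at most $\int\|\sqrt{b_t}\,g_t\|_2\,dt$. The integrand is at most $\sqrt{Q(t)}$ times the sum of the mean and the standard deviation of $g_t$ under the posterior $\phi_0b_t/Q(t)$.

The mean equals $-Q'/Q$, so it contributes $\int-Q'/\sqrt Q\,dt\le2$.

Under the posterior, the $X_l$ remain independent. Write their means as $\sin^2\alpha_l(t)$ with $\alpha_l(t)\in(0,\pi/2)$. Then $\tan^2\alpha_l(t)=e^{-\gamma_l(t)}\tan^2\alpha_l(1)$, so $\gamma_l'\sin\alpha_l\cos\alpha_l=-2\alpha_l'$. The standard deviation of $g_t$ is thus at most $2\Theta'(t)$, where $\Theta(t)=\sum_l(\alpha_l(1)-\alpha_l(t))$.

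Next, $Q(t)\le\prod_l\cos^2\alpha_l(1)/\cos^2\alpha_l(t)$. Since $\alpha_l(1)\ge\sin\alpha_l(1)\ge\sqrt\eta$,

$$\ln\frac{\cos^2\alpha_l(t)}{\cos^2\alpha_l(1)}=2\int_{\alpha_l(t)}^{\alpha_l(1)}\tan z\,dz\ \ge\ \alpha_l(1)^2-\alpha_l(t)^2\ \ge\ \sqrt\eta\,\big(\alpha_l(1)-\alpha_l(t)\big).$$

Hence $Q\le e^{-\sqrt\eta\,\Theta}$, and the standard deviation contributes at most $\int2\Theta'e^{-\sqrt\eta\,\Theta/2}\,dt\le4/\sqrt\eta$.

The sum in (11) is therefore at most $6/\sqrt\eta$, which proves the claim. ∎

By Corollary 2(a), it suffices to search $\mathcal P$ with $m=O(1/(\eta^2\epsilon))$. Independence makes each probability $E[\prod_{i\le t}q_{\pi_i}]$ a product of $K$ factors. A candidate can thus be evaluated in $O(Kmn)$ operations, without listing the $2^K$ profiles. The total work is $O(KmnB^m)$, which is linear in the number of demographic variables.

## 8 Conclusion

A low-dimensional belief space is not needed to solve this sequencing problem. A near-optimal campaign uses only $O(D/\epsilon)$ runs, and the effective dimension $D$ is bounded independently of $K$ and $\beta$ in two natural settings: profiles that respond within a constant factor of one another, and independent demographic variables that are not rare. Under Gap-ETH, the exponent $\kappa/\epsilon$ is optimal up to a constant factor.

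The constants in our exponents are large, and we make no claim about practical running times. The lower bound does not cover the independent noisy-OR model, for which a running time of the form $f(\eta,\epsilon)$ times a fixed polynomial remains an open possibility.

## References

[1] I. Althöfer. On sparse approximations to randomized strategies and convex combinations. *Linear Algebra and its Applications*, 199, 1994.

[2] P. Chalermsook, M. Cygan, G. Kortsarz, B. Laekhanukit, P. Manurangsi, D. Nanongkai, and L. Trevisan. From Gap-ETH to FPT-inapproximability: Clique, dominating set, and more. *FOCS*, 2017. arXiv:1708.04218.

[3] V. Cohen-Addad, A. Gupta, A. Kumar, E. Lee, and J. Li. Tight FPT approximations for $k$-median and $k$-means. *ICALP*, 2019. arXiv:1904.12334.

[4] I. Dinur. Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. ECCC Report TR16-128, 2016.

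[5] U. Feige. A threshold of $\ln n$ for approximating set cover. *Journal of the ACM*, 45(4), 1998.

[6] D. Hsu, W. S. Lee, and N. Rong. What makes some POMDP problems easy to approximate? *NIPS*, 2007.

[7] G. Keinan and O. Ben-Porat. Churn-aware recommendation planning under aggregated preference feedback. arXiv:2507.04513, 2025.

[8] W. S. Lovejoy. Computationally feasible bounds for partially observed Markov decision processes. *Operations Research*, 39(1), 1991.

[9] P. Manurangsi. Tight running time lower bounds for strong inapproximability of maximum $k$-coverage, unique set cover and related problems (via $t$-wise agreement testing theorem). *SODA*, 2020. arXiv:1910.11850.

[10] P. Manurangsi and P. Raghavendra. A birthday repetition theorem and complexity of approximating dense CSPs. *ICALP*, 2017.

[11] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, 1980–81.

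[12] P. Rusmevichientong and B. Van Roy. A tractable POMDP for a class of sequencing problems. *UAI*, 2001. arXiv:1301.2308.

[13] G. J. Woeginger. When does a dynamic programming formulation guarantee the existence of a fully polynomial time approximation scheme (FPTAS)? *INFORMS Journal on Computing*, 12(1), 2000.
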